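\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Memory Versus Measurements in Recursive Estimation for Gaussian State-Space Models: A Near-Tight Tradeoff for Weak Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of sensors observes a stationary Gaussian state-space process that depends on an unknown parameter. We ask how many measurements are needed to estimate the parameter when only $s$ bits can be stored from one time slot to the next. We allow any model order and any Lipschitz parametrization with spectra bounded above and below. The parameter and measurement dimensions are fixed, and computation is not restricted. We define an explicit quantity from the $s$ largest prior variances of wavelet-type coefficients of the spectrum. When the parameter-dependent part of the spectrum lies below the noise floor by a logarithmic factor, this quantity determines the answer, up to polylogarithmic factors in time and memory and a factor of three in accuracy. The lower bound covers all recursive algorithms, including nonlinear, time-varying and centralized ones. The upper bound is attained by a distributed algorithm and needs no weak-signal assumption. It shows that what a batch estimator does with $N$ measurements can be done recursively with about $N^2/s$, for $s\le N$. For a two-state oscillator with unknown frequency, this loss is unavoidable.
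\end{abstract}

\section{Introduction}

Sensors often run for a long time and have little storage. Their measurements are therefore processed recursively: each one is used to update a small summary and is then discarded. A designer would like to know what is lost in this way, and how the loss depends on the size of the summary.

Sundhar Ram, Veeravalli and Nedi\'c \cite{RVN} developed a distributed and recursive prediction error algorithm for parametrized linear state-space models. They remark that recursion is rarely compatible with a good estimate, even at a fusion center. In their experiments the algorithm is trapped by a local minimum, and they ask for bounds on the loss caused by distributed processing. Classical asymptotic theory does not show a loss due to recursion. For a fixed model, a suitably tuned recursive prediction error method that converges to the true parameter has the same limiting covariance as the batch method \cite{Ljung}. This leaves open how long a recursive method must run before its estimate is useful.

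In this paper, we study that question for stationary Gaussian models with spectra bounded above and below, a Lipschitz parametrization, and fixed parameter and measurement dimensions. We expand the spectral density in coefficients that are localized in lag and in frequency. Each coefficient can be measured with a few registers. We show that, for weak signals, an algorithm with $s$ bits can do essentially no better than measure $s$ of these coefficients at a time. We also give an algorithm that chooses them nearly optimally, without a good initial guess.

The literature on inference with limited memory is mainly concerned with independent samples; see the survey \cite{Berg}. Tradeoffs between memory and sample size are known for finding a biased coordinate \cite{Shamir}, sparse regression \cite{SD}, finding a correlated pair of coordinates \cite{DS}, parity learning \cite{Raz} and high-dimensional mean estimation \cite{Wu}. General relations with statistical queries, which lose polynomial factors, are given in \cite{SVW,Feldman}. In these problems memory is needed to accumulate evidence. In a time series it is also needed to obtain the evidence, which lies in correlations between measurements made at different times. Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} bound what a given number of bits can reveal about the correlation between two parties. We need such a bound across every cut of the time axis simultaneously, and on average over the parameter.

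Our contribution is a tradeoff that applies model by model, for any model order. The main new step is an induction over time scales that proves the lower bound. To the best of our knowledge, no such characterization was known for time series. Several ingredients are borrowed. Lemma~\ref{lem:cut} is a matrix form of the one-way bound in \cite{HLPS}, and uses a trace bound on Fisher information as in \cite{BHO}. The dyadic decomposition of Hankel matrices comes from operator theory \cite{Peller}. The algorithm uses the halving principle \cite{Littlestone}, and repeated testing against a reference model as in \cite{SVW,Feldman}.

Sections~\ref{sec:PS} and~\ref{sec:not} give the problem and the notation. Section~\ref{sec:over} defines the information measure and outlines the algorithm, and Section~\ref{sec:pre} collects preliminaries. The algorithm and the main theorems are in Section~\ref{sec:alg}. Extensions and applications follow in Sections~\ref{sec:ext} and~\ref{sec:app}, and Section~\ref{sec:con} lists what remains open. The longer proofs are in the Appendix.

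\section{Problem Formulation}\label{sec:PS}

There are $m$ sensors and an unknown parameter $x\in X\subset\mathbb{R}^d$. In slot $k$, sensor $i$ observes $R_i(k)$, where
\begin{equation}
\Theta(k+1)=D(x)\Theta(k)+W(k;x),\qquad R_i(k)=H_i\Theta(k)+V_i(k).
\end{equation}
The process noise and the measurement noise are independent zero-mean white Gaussian sequences. The matrix $D(x)$ is stable and the process is stationary. The dimension of $\Theta(k)$ is arbitrary and appears in none of our bounds. We stack the measurements into $R(k)\in\mathbb{R}^p$ and write
\[
\Gamma_x(\tau)=\E_x\big[R(k+\tau)R(k)^T\big],\qquad S_x(\omega)=\sum_{\tau\in\mathbb{Z}}\Gamma_x(\tau)e^{-\ii\omega\tau}.
\]
We assume the following throughout.
\begin{enumerate}
\item The set $X$ is a closed subset of a cube of side one.
\item For all $x$ and $\omega$, we have $I\preceq S_x(\omega)\preceq\kappa I$.
\item For some $\Lambda\ge2$ and all $x,x'$, we have $\|S_x-S_{x'}\|_\infty\le\Lambda\|x-x'\|$.
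\end{enumerate}
Here $\|\cdot\|_\infty$ is the supremum over $\omega$ of the operator norm. The lower bound in the second assumption holds when the measurement noise is normalized to have covariance $I$.

An \emph{$s$-bit algorithm} keeps a summary $M_k\in\{0,1\}^s$, which comprises everything stored in the network at the end of slot $k$. The initial value $M_0$ is fixed, and $M_k$ is drawn from an arbitrary kernel that depends on $k$, $M_{k-1}$ and $R(k)$. Thus the clock, fresh randomness and computation within a slot are free. We count bits because a single real number could encode the entire record.

The algorithm is \emph{$\delta$-accurate after $N$ slots} if some function $\hat x$ of $M_N$ satisfies
\[
\mathsf{P}_x\big(\|\hat x-x\|\le\delta\big)\ge3/4\qquad\text{for all }x\in X.
\]
The algorithm may depend on the model, $N$ and $\delta$. Accuracy of a \emph{batch} estimator is defined in the same way, with $\hat x$ depending on all of $R(1),\ldots,R(N)$. As in \cite{RVN}, we call an algorithm \emph{distributed} if raw measurements never leave the sensor that made them.

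\section{Notation}\label{sec:not}

We take $0<\delta\le1$, an integer $s\ge1$, and $N=2^n$ with $n\ge1$. The restriction to powers of two costs at most a factor of two, since an algorithm may ignore measurements. We put
\[
\ell=\log_2(N\Lambda/\delta).
\]
The letter $C$ and the $O(\cdot)$ notation denote constants that depend only on $d$, $p$ and $\kappa$. We have not tried to optimize the powers of $\ell$.

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Complex matrices are regarded as real vectors. For an array $u=(u_\alpha)$ and a set of indices $\Omega$, we write $\|u\|_\Omega^2=\sum_{\alpha\in\Omega}\|u_\alpha\|^2$, with inner product $\langle\cdot,\cdot\rangle_\Omega$. For two probability laws, $\KL$ is the relative entropy in nats, $\TV$ is the total variation distance, and $d_H$ is the $L^2$ distance between the square roots of their densities.

\section{Algorithm Overview}\label{sec:over}

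\subsection{Information measure}

For a \emph{scale} $b\in\{1,2,4,\ldots,N\}$ and a frequency $\omega\in\frac{2\pi}{4b}\{0,\ldots,4b-1\}$, define
\begin{equation}\label{eq:coef}
c_{b,\omega}(x)=\frac1{\sqrt b}\sum_{\tau}h_b(\tau)\Gamma_x(\tau)e^{-\ii\omega\tau},\qquad h_b(\tau)=\Big(1-\frac{|\tau-b|}{b}\Big)_+ .
\end{equation}
We add the coefficient $c_0(x)=\Gamma_x(0)$, which we treat as a separate scale with $b=1$. The array $c(x)=(c_\alpha(x))$ has at most $8N$ entries.

Let $(x,x')$ be a random pair in $X\times X$ with $\|x-x'\|>2\delta$ almost surely. We call the average $\mu$ of the laws of $x$ and $x'$ a \emph{$\delta$-spread prior}. Every ball of radius $\delta$ has $\mu$-measure at most $1/2$. Define
\begin{equation}\label{eq:gamma}
v_{N,s}(\mu)=\max_{|\Omega|\le s}\ \E_\mu\|c(x)-\E_\mu c\|_\Omega^2,\qquad
\gamma(N,s,\delta)=\inf_{\mu\ \delta\text{-spread}}v_{N,s}(\mu).
\end{equation}
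Thus $v_{N,s}(\mu)$ is the sum of the $s$ largest variances of the coefficients. Both quantities are nondecreasing in $N$. We will see that $\gamma$ plays the role of the information per slot that is available to an $s$-bit algorithm.

\subsection{Overview of the search procedure}

The algorithm maintains a set of candidate parameters and forms the median of their coefficients. It then scans through small groups of coefficients, looking for a disagreement between the data and the median. A disagreement rules out a quarter of the candidates. If there is none, the parameter lies in a known set of diameter at most $2\delta$. Only the disagreements have to be remembered, and there are few of them.

\section{Preliminaries}\label{sec:pre}

\subsection{Some elementary bounds}

For $\tau\ge0$ we have $\frac12h_b(\tau)=(1-\frac{\tau}{2b})_+-(1-\frac\tau b)_+$. Summing over powers of two gives $\sum_bh_b(\tau)\le2$ and
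\begin{equation}\label{eq:unity}
\tfrac12\sum_{b<2^j}h_b(\tau)+h_{2^j}(\tau)=1\qquad\text{for }1\le\tau\le2^j .
\end{equation}
Each $\tau\in\{1,\ldots,N\}$ has $h_b(\tau)\ge1/2$ for some $b\le N$. Parseval's identity, applied at each scale, therefore gives
\begin{equation}\label{eq:pars}
\sum_{\tau=0}^{N}\|\Gamma_x(\tau)-\Gamma_{x'}(\tau)\|^2\le\|c(x)-c(x')\|^2\le8\sum_{\tau=0}^{2N}\|\Gamma_x(\tau)-\Gamma_{x'}(\tau)\|^2 .
\end{equation}
Since $\|u-w\|^2+\|u'-w\|^2\ge\frac12\|u-u'\|^2$, every nonempty set of indices $\Omega$ satisfies
\begin{equation}\label{eq:pair}
\gamma(N,s,\delta)\ge\frac14\min\Big\{1,\frac s{|\Omega|}\Big\}\inf_{\|x-x'\|>2\delta}\|c(x)-c(x')\|_\Omega^2 .
\end{equation}

For covariance matrices $\Sigma,\Sigma'\succeq aI$ with $a>0$,
\begin{equation}\label{eq:KL}
\KL\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)\le\frac{\|\Sigma-\Sigma'\|^2}{2a^2},
\end{equation}
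because the two relative entropies sum to $\frac12\tr[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')]$.

Suppose that a batch estimator is $\delta$-accurate after $N$ slots, and that $\|x-x'\|>2\delta$. The two laws of the data are then at total variation distance at least $1/2$. Pinsker's inequality, (\ref{eq:KL}) and (\ref{eq:pars}) give
\begin{equation}\label{eq:batch}
\|c(x)-c(x')\|^2\ge\frac1{2N}.
\end{equation}

\subsection{Probes}

A \emph{probe} $(\Omega,T)$ consists of a set $\Omega$ of indices of one scale $b$ and a duration $T=2bJ$, where $J$ is an integer. Divide its $T$ slots into consecutive blocks of length $b$, and let
\[
F_j(\omega)=b^{-1/2}\sum_{k\in\text{block }j}R(k)e^{-\ii\omega k}.
\]
Then $\E_x[F_{j+1}(\omega)F_j(\omega)^*]=\sqrt b\,c_{b,\omega}(x)$.

Let $C_1$ be a large constant and $B=C_1\ell$. Each sensor accumulates its own components of $F_j(\omega)$ in registers with range $[-B,B]$ and resolution $2^{-B}$. At the end of the block, it replaces each stored real number by an independent random variable in $\{-B,B\}$ that has this number as its mean. It sends the signs to sensor~1. With $\tilde F_j(\omega)$ denoting the result, sensor~1 forms
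\begin{equation}\label{eq:est}
\hat c_{b,\omega}=\frac1{J\sqrt b}\sum_{j=1}^J\tilde F_{2j}(\omega)\tilde F_{2j-1}(\omega)^* .
\end{equation}
For the index $0$, it averages the outer products of two independent quantizations of $R(k)$. We call
\[
\rho(T)=C_1^4\ell^3/\sqrt T
\]
the \emph{tolerance} of the probe. Given a reference array $\bar c$, the probe \emph{exposes} $x$ if $\|c(x)-\bar c\|_\Omega\ge4\rho(T)$.

\section{Median Scanning Algorithm}\label{sec:alg}

Let $X'\subset X$ be a $2^{-C_0\ell}$-net of $X$, where $C_0$ is a large constant. We can choose it so that $\log|X'|=O(\ell)$. Medians of arrays are taken separately in each real coordinate.

\begin{lemma}\label{lem:list}
Let $N\gamma(N,s,\delta)\ge1$, and let $\bar c$ be the median of $c(x)$ over a nonempty subset of $X'$. There is a list of $O(N\ell^5)$ probes, each with $|\Omega|=O(s\ell)$ and of total duration $O(N\ell^{11})$, such that the points of $X'$ exposed by none of them form a set of diameter at most $2\delta$.
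\end{lemma}

Fix one such list for each $\bar c$. The algorithm starts with the candidate set $\mathcal X=X'$ and performs rounds of the following form.
\begin{enumerate}
\item Let $\bar c$ be the median of $c(x)$ over $x\in\mathcal X$. Run the probes of its list one after another.
\item After the probe $(\Omega,T)$, let $z$ minimize $\|\hat c-c(x)\|_\Omega$ over $x\in\mathcal X$.
\item If $\|c(z)-\bar c\|_\Omega\ge3\rho(T)$, store a \emph{record} consisting of $z$ and the position of the probe in the list. Start a new round with the candidate set $\{x\in\mathcal X:\|c(x)-c(z)\|_\Omega\le\rho(T)\}$.
\item If the list ends without a record, output a point of $X'$ that none of its probes exposes. If there is no such point, output any point.
\end{enumerate}
The candidate set, the median and the list are not stored, since they are functions of the records.

\subsection{Accuracy results}

The first theorem needs no assumption beyond those of Section~\ref{sec:PS}.

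\begin{theorem}\label{thm:upper}
Let $N\gamma(N,s,\delta)\ge1$. Then the median scanning algorithm is distributed, uses $O(s\ell^2)$ bits, and is $3\delta$-accurate after $O(N\ell^{12})$ slots.
\end{theorem}

The second theorem applies to every recursive algorithm.

\begin{theorem}\label{thm:lower}
Let the following conditions hold.
\begin{enumerate}
\item Some $s$-bit algorithm is $\delta$-accurate after $N$ slots.
\item The prior $\mu$ is $\delta$-spread.
\item All $x,x'$ in the support of $\mu$ satisfy the weak-signal condition
\begin{equation}\label{eq:weak}
\|S_x-S_{x'}\|_\infty\le\frac1{2\log_2(2N)} .
\end{equation}
\end{enumerate}
Then $N\,v_{N,s}(\mu)\ge c_*/(\log_2N)^5$, where $c_*>0$ is an absolute constant.
\end{theorem}

Lemma~\ref{lem:list} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

When (\ref{eq:weak}) holds on all of $X$, the two theorems say that the required number of slots is located by the relation $N\gamma(N,s,\delta)\approx1$. In particular, one algorithm is nearly optimal for every such model and every memory size.

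\begin{corollary}\label{cor:opt}
Let (\ref{eq:weak}) hold for all $x,x'\in X$, and let some $s$-bit algorithm be $\delta$-accurate after $N$ slots. Then the median scanning algorithm with $O(s\ell^2)$ bits is $3\delta$-accurate after $O(N\ell^{17})$ slots.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:lower} gives $\gamma(N,s,\delta)\ge c_*/(Nn^5)$. Apply Theorem~\ref{thm:upper} with $N$ replaced by a power of two of order $Nn^5$. This changes $\ell$ by a bounded factor.
\end{IEEEproof}

\subsection{Communication requirements}

A probe of scale $b$ has $|\Omega|\le4b$ and transmits $O(|\Omega|)$ signs in each block. The records add $O(\ell^2)$ bits in total. If messages travel around a cycle as in \cite{RVN}, each link therefore carries $O(1)$ bits per slot on average, whatever the value of $s$. The competitor in Corollary~\ref{cor:opt} may be a fusion center. Hence, for weak signals and a fixed number of sensors, distributed processing adds at most polylogarithmic factors to the cost of recursion.

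\subsection{Batch versus recursive: Tradeoff}

Recursion at most squares the number of measurements, up to logarithmic factors. This does not require (\ref{eq:weak}).

\begin{corollary}\label{cor:square}
Let some batch estimator be $\delta$-accurate after $N$ slots, and let $s\le N$. Then the median scanning algorithm with $O(s\ell^2)$ bits is $3\delta$-accurate after $O(N^2\ell^{12}/s)$ slots.
\end{corollary}
\begin{IEEEproof}
By (\ref{eq:batch}), and (\ref{eq:pair}) with all indices, $\gamma(N,s,\delta)\ge s/(64N^2)$. Apply Theorem~\ref{thm:upper} with $N$ replaced by the least power of two that is at least $64N^2/s$.
\end{IEEEproof}

Proposition~\ref{prop:osc} below shows that $N^2/s$ cannot be improved in general, apart from logarithmic factors.

\section{Extensions}\label{sec:ext}

\subsection{Unknown joint statistics}

In \cite{RVN}, each sensor has its own model and nothing is assumed about the dependence between sensors. Suppose that each of these models satisfies the assumptions of Section~\ref{sec:PS}, and that accuracy is required under every joint law with the given marginals. Both theorems remain true if $\Gamma_x$ is taken to be block diagonal, with the individual autocovariances as its blocks.

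For Theorem~\ref{thm:lower} this is immediate, since the sensors may be independent. For Theorem~\ref{thm:upper}, let the probes estimate only the diagonal blocks. The proof uses the law of the data in two places. In Claim~\ref{cl:probe}, the error becomes a sum of $m$ terms, each of which involves one sensor and obeys the same bound. The passage from the true parameter to a point of $X'$ can be made by a maximal coupling for each sensor separately.

\subsection{Affine parametrizations}

Suppose that $X$ is convex and $S_x$ is affine in $x$, as when the unknowns are entries of the process noise covariance. Then (\ref{eq:weak}) can be dropped at a logarithmic cost in accuracy. Put $\theta=1/(2\kappa\log_2(2N))$, and contract a $\delta$-spread prior by the factor $\theta$ towards a point of $X$. The new prior is $\theta\delta$-spread and satisfies (\ref{eq:weak}), and its variances are multiplied by $\theta^2$. Hence an $s$-bit algorithm can be $\theta\delta$-accurate after $N$ slots only if $N\theta^2\gamma(N,s,\delta)\ge c_*/n^5$.

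\section{Applications}\label{sec:app}

Let $N^*(s)$ be the least number of slots after which some $s$-bit algorithm is $\delta$-accurate. In this section $L$ is a sufficiently large integer and $\eta>0$ is a sufficiently small absolute constant. The proofs are in Appendix~\ref{app:ex}.

\subsection{An oscillator with unknown frequency}

Let $X=[1,2]$ and $\beta=1-1/L$, and let $D(x)$ be $\beta$ times the rotation of the plane by the angle $x$. The process noise has covariance $(1-\beta^2)(\varepsilon/L)I$. One sensor observes the first coordinate of the state in noise of unit variance. The spectrum has a peak with height of order $\varepsilon$ and width of order $1/L$.

\begin{proposition}\label{prop:osc}
Let $0<\varepsilon\le\eta/\log_2L$ and $3/L\le\delta\le1/5$. Put $\lambda=\log_2(L/\varepsilon)$ and
\[
N_1=\varepsilon^{-2}L\max\{1,L/s\}.
\]
Then $N^*(s)\ge N_1/(C\lambda^5)$ and $N^*(Cs\lambda^2)\le CN_1\lambda^{12}$.
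\end{proposition}

For $\varepsilon=\eta/\log_2L$, a batch estimator needs only $L^{1+o(1)}$ measurements. Every algorithm with $L^{o(1)}$ bits needs $L^{2-o(1)}$, although the model has two states and one parameter. This includes all prediction error recursions that store a bounded number of variables with polylogarithmic word length, whatever their cost function, step sizes or restart rule. The example is a time-series counterpart of the hide-and-seek problem of \cite{Shamir}.

\subsection{Two sensors separated by a delay}

Let $X=[0,1]$, and let $W,W',V_1,V_2$ be independent white noises of unit variance. The sensors observe
\[
R_1(k)=W(k)+V_1(k),\qquad R_2(k)=xW(k-L)+\sqrt{1-x^2}\,W'(k)+V_2(k).
\]
The delay $L$ is known, so there is nothing to search for.

\begin{proposition}\label{prop:delay}
Let $\delta\le\eta/\log_2L$. Put $\lambda=\log_2(L/\delta)$ and
\[
N_2=L+\delta^{-2}\max\{1,L/s\}.
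\]
Then $N^*(s)\ge N_2/(C\lambda^5)$ and $N^*(Cs\lambda^2)\le CN_2\lambda^{12}$.
\end{proposition}

Up to logarithmic factors, a summary of $s<L$ bits thus retains only the fraction $s/L$ of the information.

\subsection{Diffusion}

Models without oscillating modes behave differently.

\begin{proposition}\label{prop:diff}
Suppose that $\Gamma_x(\tau)=\sum_aA_a(x)\beta_a(x)^\tau$ for $\tau\ge1$, where $0<\beta_a(x)<1$ and $\sum_a\|A_a(x)\|\le\Lambda$. Let some batch estimator be $\delta$-accurate after $N$ slots. Then the median scanning algorithm with $O(\ell^8)$ bits is $3\delta$-accurate after $O(N\ell^{12})$ slots, whatever the number of modes.
\end{proposition}

The gas-leak model of \cite{RVN} has real positive modes, but its insulated walls produce an integrator, which our stability assumption excludes. For ventilated versions that meet our assumptions, Proposition~\ref{prop:diff} shows that local minima of the prediction error are not an inherent obstacle to recursive localization.

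\section{Conclusions}\label{sec:con}

For weak signals, the cost of recursion in a Gaussian state-space model can be read from its spectrum through (\ref{eq:gamma}). The cost ranges from polylogarithmic factors for diffusion to a squared sample size for a lightly damped oscillator.

We have not proved Theorem~\ref{thm:lower} without condition (\ref{eq:weak}). The constants in Theorem~\ref{thm:upper} depend on the number of sensors, so the tradeoff in large networks is also open. Finally, the algorithm is economical in storage and communication but not in computation. It would be useful to have fast versions for specific classes of models.

\appendix

Besides the inequalities of Hoeffding, Chernoff and Pinsker, we use three standard facts about a standard normal vector $Y$ \cite{BLM}.
\begin{enumerate}
\item A quadratic form in $Y$ differs from its mean by more than $t$ standard deviations with probability at most $Ce^{-t/C}$, where $C$ is absolute.
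\item A smooth function $f$ satisfies the Poincar\'e inequality $\operatorname{Var}f(Y)\le\E\|\nabla f(Y)\|^2$.
\item A law with mean $u$ has relative entropy at least $\|u\|^2/2$ with respect to the law of $Y$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first construct the lists, then bound the error of a probe, and finally follow the rounds. In this part the constants, including $C_1$, may depend polynomially on $C_0$. We fix $C_0$ at the end.

\subsubsection{Proof of Lemma~\ref{lem:list}}

Put $e_\alpha(x)=\|c_\alpha(x)-\bar c_\alpha\|^2$. Consider the game in which one player chooses weights $w_\alpha\in[0,1]$ with $\sum_\alpha w_\alpha\le s$, and the other chooses a pair in $X'$ with $\|x-x'\|>2\delta$. (If there is no such pair, the empty list will do.) The payoff to the first player is
\[
\tfrac12\sum_\alpha w_\alpha\big(e_\alpha(x)+e_\alpha(x')\big).
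\]
A second moment is at least a variance. By (\ref{eq:gamma}), the first player can therefore obtain at least $1/N$ against any mixed strategy. The minimax theorem gives weights $w$ that obtain at least $1/N$ against every pair. Hence the points with $\sum_\alpha w_\alpha e_\alpha(x)<1/N$ form a set of diameter at most $2\delta$, and it suffices to expose all other points.

Fix one of these other points $x$. There are $n+2\le2\ell$ scales, so some scale $b$ contributes at least $1/(2N\ell)$ to $\sum_\alpha w_\alpha e_\alpha(x)$. Form $\Omega$ by including each index $\alpha$ of that scale independently with probability $w_\alpha$, and let $E=\sum_{\alpha\in\Omega}e_\alpha(x)$.

Since $\E\|F_j(\omega)\|^2\le p\kappa$, all coefficients of scale $b$ and their medians are $O(b^{-1/2})$. Thus $e_\alpha(x)\le C/b$. Independent variables $y_\alpha\in[0,1]$ satisfy
\[
\E\min\Big\{1,\sum y_\alpha\Big\}\ge1-\prod(1-\E y_\alpha)\ge\tfrac12\min\Big\{1,\sum\E y_\alpha\Big\}.
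\]
As $b\le N$, it follows that $\E\min\{E,1/b\}\ge1/(CN\ell)$.

Let $t_{\max}$ be the least power of two that is at least $2CN\ell$. With $t$ ranging over the powers of two in $[b,t_{\max}]$,
\[
\min\{E,1/b\}\le\frac1{t_{\max}}+\sum_t\frac2t\,\mathbf 1\{E\ge1/t\}.
\]
There are $O(\ell)$ values of $t$, so one of them has $\mathsf P(E\ge1/t)\ge t/(CN\ell^2)$. If $E\ge1/t$, the probe with duration $T=2\lceil8C_1^8\ell^6\rceil t$ exposes $x$.

For each of the $O(\ell^2)$ choices of a scale and of $t$, put $\lceil CN\ell^3/t\rceil$ independent probes of this kind in the list. For large $C$, a union bound over $X'$ shows that all the required points are exposed with probability at least $3/4$. By the Chernoff bound, all the sets $\Omega$ have size $O(s\ell)$ with probability at least $3/4$. So a list with both properties exists. It has $O(N\ell^5)$ probes and total duration $O(N\ell^{11})$. \hfill$\blacksquare$

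\subsubsection{Error of a probe}

\begin{claim}\label{cl:probe}
Let $x^*$ be the true parameter, and let $K\ge1$. Fix a probe from one of the lists, its starting time and an array $u$. If $C_1$ is a sufficiently large multiple of $K$, then with probability at least $1-2^{-K\ell^2}$,
\begin{equation}\label{eq:conc}
|\langle u,\hat c-c(x^*)\rangle_\Omega|\le\tfrac12\rho(T)\|u\|_\Omega .
\end{equation}
\end{claim}
\begin{IEEEproof}
Let $\|u\|_\Omega=1$. First use the exact $F_j$ in (\ref{eq:est}). Then $\langle u,\hat c\rangle_\Omega$ is a quadratic form in the data with the correct mean. Its matrix has one block for each $j\le J$. In that block, the entry for a pair of slots at lag $\tau$ is the real part of
\[
J^{-1}b^{-3/2}\sum_{(b,\omega)\in\Omega}u_{b,\omega}e^{\ii\omega\tau}.
\]
Each lag occurs at most $b$ times. By Parseval's identity, the squared Frobenius norm of the whole matrix is at most $J\cdot J^{-2}b^{-3}\cdot b\cdot4b=8/T$. The covariance of the data has operator norm at most $\kappa$, so the form has variance at most $16\kappa^2/T$. Its error is therefore $O(K\ell^2/\sqrt T)$, except with probability $\frac13\,2^{-K\ell^2}$.

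Each partial sum held in a register is, before rounding, Gaussian with variance at most $\kappa$. The probability of an overflow is thus at most $CNTe^{-B^2/C}\le\frac13\,2^{-K\ell^2}$. In the absence of overflow, rounding changes the form by $O(BN^22^{-B})$. This is negligible, since $\rho(T)\ge1/(C\sqrt{N\ell})$.

Given the register contents, the quantized products in (\ref{eq:est}) are unbiased, independent over $(j,\omega)$, and of size $O(B^2)$. By Hoeffding's inequality, quantization adds an error $O(B^2\sqrt K\ell/\sqrt T)$, except with probability $\frac13\,2^{-K\ell^2}$. The three errors sum to at most $\frac12\rho(T)$. The same argument applies to the index $0$, for which the matrix of the form has $T$ diagonal blocks equal to $u_0/T$.
\end{IEEEproof}

\subsubsection{Rest of the proof}

Every record removes at least a quarter of the candidates. To see this, suppose that more than three quarters are retained. In each real coordinate, at least half of the candidates are at least as far from $c(z)$ as the median is. So at least a quarter of the candidates have this property and are also retained. Summing over the coordinates in $\Omega$ gives
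\[
\rho(T)^2\ge\frac1{|\mathcal X|}\sum_{x\text{ retained}}\|c(x)-c(z)\|_\Omega^2\ge\frac14\|\bar c-c(z)\|_\Omega^2\ge\frac94\rho(T)^2,
\]
a contradiction.

Since $z$ is always retained, there are $O(\ell)$ rounds, and they take $O(N\ell^{12})$ slots. The records occupy $O(\ell^2)$ bits. A probe uses $O(s\ell)$ registers and counters of $O(\ell)$ bits each. This proves the bounds on time and memory.

Suppose next that $x^*\in X'$. The records determine the current list and the starting times of its probes. There are $2^{O(\ell^2)}$ possible sequences of records, with a constant that does not depend on $C_1$. Assign quantization randomness in advance to each sequence and each probe. By Claim~\ref{cl:probe} and a union bound, with probability at least $7/8$, (\ref{eq:conc}) holds for all of them and for all $u=c(x)-c(x^*)$ with $x\in X'$. This accounts for the adaptive choice of the probes.

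On this event, if $x^*\in\mathcal X$, the minimizing property of $z$ gives
\[
\|c(z)-c(x^*)\|_\Omega^2\le2\langle c(z)-c(x^*),\hat c-c(x^*)\rangle_\Omega\le\rho(T)\|c(z)-c(x^*)\|_\Omega .
\]
Thus $\|c(z)-c(x^*)\|_\Omega\le\rho(T)$, and $x^*$ is never removed. In the last round, every probe has $\|c(x^*)-\bar c\|_\Omega<4\rho(T)$, so $x^*$ is not exposed. By Lemma~\ref{lem:list}, the output is within $2\delta$ of $x^*$.

For a general $x^*\in X$, take a point of $X'$ within distance $2^{-C_0\ell}\le\delta$. By (\ref{eq:KL}), the relative entropy between the two laws of the data is $O(N\ell^{12}\Lambda^22^{-2C_0\ell})$. For large $C_0$ their total variation distance is at most $1/8$. The output is then within $3\delta$ of $x^*$ with probability at least $3/4$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We compare each model with a reference model whose spectrum is $\bar S=\E_\mu S_x$. We split the noise into independent layers, one for each level of the dyadic partition of the time axis. Each layer carries the correlation between the two halves of the intervals at its level. On either half alone, its law does not depend on $x$. We can therefore condition on it without telling the algorithm anything about $x$, and this permits an induction over the levels.

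Write
\[
v=v_{N,s}(\mu),\qquad\Delta_x(\tau)=\Gamma_x(\tau)-\E_\mu\Gamma_x(\tau),\qquad\sigma^2=\frac1{n+1}.
\]
Let $\mathsf T_{x,j}$ be the block Toeplitz matrix $[\Delta_x(k-k')]$ on $2^j$ consecutive slots. By (\ref{eq:weak}), its operator norm is at most $\sigma^2/2$. For $j\ge1$, let $\mathsf H_{x,j}$ be its submatrix with rows in the second half and columns in the first half. If we number both halves outwards from the midpoint, then $\mathsf H_{x,j}=[\Delta_x(k+k'-1)]$.

\subsubsection{Information across one cut}

\begin{lemma}\label{lem:cut}
Let $Z$ be a standard normal vector, and let $M\in\{0,1\}^s$ be drawn from a kernel $P(\cdot\,|\,Z)$. There is a matrix $A$, with $0\preceq A\preceq I$ and $\tr A\le2s$, that has the following property. Let $Y$ be standard normal, jointly Gaussian with $Z$, and conditionally independent of $M$ given $Z$. If $K=\E[YZ^T]$ has operator norm at most $1/2$, then
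\[
d_H^2(P_{MY},P_M\otimes P_Y)\le\tr(KAK^T).
\]
\end{lemma}
\begin{IEEEproof}
Write $Z=(Z'+G)/\sqrt2$, with $Z'$ and $G$ independent and standard normal. For each value $\xi$ of $M$ that has positive probability, let
\[
g_\xi(z)=\E\,P\big(\xi\,\big|\,(z+G)/\sqrt2\big).
\]
This function is positive and smooth. Differentiating the Gaussian density gives $\nabla g_\xi(z)/g_\xi(z)=\E[G\,|\,M=\xi,Z'=z]$. Define
\[
A=\E\sum_\xi\frac{\nabla g_\xi(Z')\nabla g_\xi(Z')^T}{g_\xi(Z')} .
\]
This is the covariance of $\E[G\,|\,M,Z']$, so $0\preceq A\preceq I$. By the third standard fact, $\tr A$ is at most twice the conditional mutual information $I(G;M\,|\,Z')$. Hence $\tr A\le2s\ln2$. Note that $A$ does not depend on $K$.

Given $K$, we can realize the pair $(Z,Y)$ by taking $Z'=\sqrt2K^TY+(I-2K^TK)^{1/2}G'$, with $Y,G,G'$ independent and standard normal. The conditional law of $M$ given $Y=y$ is $f_\xi(y)=\E[g_\xi(Z')\,|\,Y=y]$, and $\nabla f_\xi(y)=\sqrt2K\,\E[\nabla g_\xi(Z')\,|\,Y=y]$. By the Cauchy--Schwarz inequality,
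\[
\big\|\nabla\sqrt{f_\xi}(y)\big\|^2\le\frac12\E\Big[\frac{\|K\nabla g_\xi(Z')\|^2}{g_\xi(Z')}\,\Big|\,Y=y\Big].
\]
The Poincar\'e inequality now gives $\sum_\xi\operatorname{Var}\sqrt{f_\xi(Y)}\le\frac12\tr(KAK^T)$. Finally, $(\sqrt{\E f}-\E\sqrt f)^2\le\operatorname{Var}\sqrt f$ for $f\ge0$. Therefore
\[
d_H^2=\sum_\xi\E\Big(\sqrt{f_\xi(Y)}-\sqrt{\E f_\xi(Y)}\Big)^2\le2\sum_\xi\operatorname{Var}\sqrt{f_\xi(Y)}\le\tr(KAK^T).
\]
\end{IEEEproof}

The next lemma relates this bound to the coefficients (\ref{eq:coef}).

\begin{lemma}\label{lem:hankel}
Let $1\le j\le n$. If $A$ does not depend on $x$, $0\preceq A\preceq I$ and $\tr A\le2s$, then
\[
\E_\mu\tr(\mathsf H_{x,j}A\mathsf H_{x,j}^T)\le24\cdot2^jv .
\]
\end{lemma}
\begin{IEEEproof}
Let $g_b=h_b\Delta_x$, and let $\mathsf H^b=[g_b(k+k'-1)]$ have the same size as $\mathsf H_{x,j}$. By (\ref{eq:unity}), $\mathsf H_{x,j}$ is a combination of the matrices $\mathsf H^b$, $b\le2^j$, with weights in $[0,1]$.

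The entries of $\mathsf H^b$ vanish unless $k,k'\le2b$. Hence $\mathsf H^b=\Pi^T\mathsf C\,\Pi$. Here $\mathsf C$ is the $4b\times4b$ block matrix $[g_b(k+k'-1\bmod4b)]$, and $\Pi$ keeps the first $\min\{2b,2^{j-1}\}$ blocks of a vector and pads them with zeros. For $u=(u_1,\ldots,u_{4b})$, let $(\Phi u)_\omega=(4b)^{-1/2}\sum_ku_ke^{\ii\omega k}$. The map $\Phi$ is unitary, and the convolution theorem gives
\[
\|\mathsf Cu\|^2=b\sum_\omega\big\|(c_{b,\omega}(x)-\E_\mu c_{b,\omega})(\Phi u)_\omega\big\|^2 .
\]
Let $w_\omega$ be the operator norm of the diagonal block of $\Phi\Pi A\Pi^T\Phi^*$ with index $\omega$. These numbers do not depend on $x$, lie in $[0,1]$, and sum to at most $2s$. Therefore
\[
\E_\mu\|\mathsf H^bA^{1/2}\|^2\le b\sum_\omega w_\omega\,\E_\mu\|c_{b,\omega}(x)-\E_\mu c_{b,\omega}\|^2\le2bv .
\]
By Minkowski's inequality, $\E_\mu\|\mathsf H_{x,j}A^{1/2}\|^2\le\big(\sum_{b\le2^j}\sqrt{2bv}\big)^2\le24\cdot2^jv$.
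\end{IEEEproof}

\subsubsection{A triangle inequality}

The induction cannot afford to lose a constant factor at each level. This is why the coefficient of the first term below has to be one.

\begin{lemma}\label{lem:tri}
For probability laws $P,P',Q$ and $0<\iota<1$,
\[
\sqrt{\KL\big(P'\,\|\,(1-\iota)Q+\iota P'\big)}\le\sqrt{\KL(P\|Q)}+\sqrt{2+\ln(1/\iota)}\;d_H(P,P').
\]
\end{lemma}
\begin{IEEEproof}
For $u>0$ and $q\ge0$, put
\[
t=\iota+(1-\iota)q/u^2,\qquad\psi(t)=t-1-\ln t,\qquad f(u,q)=u\sqrt{\psi(t)},
\]
and extend $f$ continuously to $u=0$. Identifying laws with their densities, we have
\[
\KL\big(P\,\|\,(1-\iota)Q+\iota P\big)=\int f(\sqrt P,Q)^2 .
\]
By convexity, this is at most $\KL(P\|Q)$.

A direct calculation gives $\partial_u(f^2)=2u[-\ln t+\iota(1-1/t)]$. For $t\ge\iota$, the two terms in the bracket have opposite signs, and the second is no larger in absolute value. So $|\partial_uf|^2\le(\ln t)^2/\psi(t)$ for $t\ne1$. This ratio is at most $2$ for $t>1$. For $t=e^{-a}<1$ it is at most $2+a$, since $e^{-a}\ge(2-a)/(2+a)$. Thus $f$ is Lipschitz in $u$ with constant $\sqrt{2+\ln(1/\iota)}$. The triangle inequality in $L^2$ completes the proof.
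\end{IEEEproof}

\subsubsection{Induction over the time scales}

For $0\le j\le n$, define the following laws for an input of $2^j$ slots:
\[
Q_x^j=\mathcal N\big(0,(j+1)\sigma^2I+\mathsf T_{x,j}\big),\qquad Q_\circ^j=\mathcal N\big(0,(j+1)\sigma^2I\big).
\]
For $j\ge1$, a comparison of covariances shows that $Q_x^j$ is the law of
\begin{equation}\label{eq:split}
(\sigma Z+U,\ \sigma Y+U').
\end{equation}
Here $U$, $U'$ and the pair $(Z,Y)$ are independent, and $U$ and $U'$ have the law $Q_x^{j-1}$. The vectors $Z$ and $Y$ are jointly Gaussian and each is standard normal, with $\E[YZ^T]=\mathsf H_{x,j}/\sigma^2$. Such a pair exists because this matrix has operator norm at most $1/2$. The law $Q_\circ^j$ has the same representation, with $U,U'\sim Q_\circ^{j-1}$ and with $Z$ and $Y$ independent.

Put $\iota=1/(16N)$, and define
\begin{equation}\label{eq:rec}
\epsilon_0=\frac{2v}{\sigma^4},\qquad\epsilon_j=\Big(2+\frac1n\Big)\epsilon_{j-1}+24(n+1)\big(2+\ln(16N)\big)\frac{2^jv}{\sigma^4}.
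\end{equation}

\begin{claim}\label{cl:ind}
Consider any $s$-bit algorithm on $2^j$ slots, with any fixed initial summary. Let $P_x$ and $P_\circ$ be the laws of its final summary when the input has the law $Q_x^j$ and $Q_\circ^j$, respectively. There are laws $\tilde P_x$ such that
\[
\TV(\tilde P_x,P_x)\le(2^j-1)\iota\ \text{ for all $x$ in the support of }\mu,\qquad\E_\mu\KL(P_\circ\|\tilde P_x)\le\epsilon_j .
\]
\end{claim}
\begin{IEEEproof}
The construction is explicit, so $\tilde P_x$ is measurable in $x$ and in any parameter on which the algorithm depends measurably. For $j=0$, take $\tilde P_x=P_x$. Data processing and (\ref{eq:KL}) with $a=\sigma^2/2$ give the bound $2\E_\mu\|\Delta_x(0)\|^2/\sigma^4\le\epsilon_0$.

Let $j\ge1$. Use the representation (\ref{eq:split}), and let $M$ be the summary at the midpoint.

\emph{First half.} For fixed $z$, adding $\sigma z$ to the input and running the first half of the algorithm is an $s$-bit algorithm with input $U$. It does not depend on $x$. The induction hypothesis supplies laws $P_x(\cdot|z)$, $P_\circ(\cdot|z)$ and $\tilde P_x(\cdot|z)$ for $M$.

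Draw the correlated pair $(Z,Y)$, and then draw $M$ from one of these three kernels given $Z$. Call the resulting laws of $(M,Y)$, in the same order, $\mathcal A_x$, $\mathcal B_x$ and $\tilde{\mathcal A}_x$. Thus $\mathcal A_x$ is the actual law of $(M,Y)$ under $Q_x^j$. The law of $Z$ does not depend on $x$, so data processing and Fubini's theorem give
\begin{equation}\label{eq:left}
\E_\mu\KL(\mathcal B_x\|\tilde{\mathcal A}_x)\le\E_Z\,\E_\mu\KL\big(P_\circ(\cdot|Z)\,\|\,\tilde P_x(\cdot|Z)\big)\le\epsilon_{j-1}.
\end{equation}

\emph{The cut.} Let $\mathcal B_\circ$ be the law of $(M,Y)$ under $Q_\circ^j$. It is the product of the marginals of $\mathcal B_x$. Apply Lemma~\ref{lem:cut} to the kernel $P_\circ(\cdot|z)$, which does not depend on $x$, and then apply Lemma~\ref{lem:hankel}. This gives
\begin{equation}\label{eq:mid}
\E_\mu d_H^2(\mathcal B_x,\mathcal B_\circ)\le24\cdot2^jv/\sigma^4 .
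\end{equation}
Put $\mathcal A_x'=(1-\iota)\tilde{\mathcal A}_x+\iota\mathcal B_\circ$, so that $\TV(\mathcal A_x',\mathcal A_x)\le2^{j-1}\iota$. Apply Lemma~\ref{lem:tri} with $P=\mathcal B_x$, $P'=\mathcal B_\circ$ and $Q=\tilde{\mathcal A}_x$. Using $(a+a')^2\le(1+\frac1n)a^2+(n+1)a'^2$ together with (\ref{eq:rec})--(\ref{eq:mid}), we obtain
\begin{equation}\label{eq:joint}
\E_\mu\KL(\mathcal B_\circ\|\mathcal A_x')\le\epsilon_j-\epsilon_{j-1}.
\end{equation}

\emph{Second half.} For fixed $(M,Y)=(\xi,y)$, the second half is an $s$-bit algorithm with initial summary $\xi$ and input $U'$. It does not depend on $x$, and $U'$ is independent of $(M,Y)$. The induction hypothesis supplies laws $P'_x(\cdot|\xi,y)$, $P'_\circ(\cdot|\xi,y)$ and $\tilde P'_x(\cdot|\xi,y)$.

The law $P_x$ is the image of $\mathcal A_x$ under the kernel $P'_x$, and $P_\circ$ is the image of $\mathcal B_\circ$ under $P'_\circ$. Define $\tilde P_x$ as the image of $\mathcal A_x'$ under $\tilde P'_x$. Then
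\[
\TV(\tilde P_x,P_x)\le2^{j-1}\iota+(2^{j-1}-1)\iota=(2^j-1)\iota .
\]
By the chain rule and data processing,
\[
\KL(P_\circ\|\tilde P_x)\le\KL(\mathcal B_\circ\|\mathcal A_x')+\E_{\mathcal B_\circ}\KL\big(P'_\circ(\cdot|M,Y)\,\|\,\tilde P'_x(\cdot|M,Y)\big).
\]
Since $\mathcal B_\circ$ does not depend on $x$, the $\mu$-average of the last term is at most $\epsilon_{j-1}$. Adding (\ref{eq:joint}) proves the claim.
\end{IEEEproof}

\subsubsection{Rest of the proof}

Dividing (\ref{eq:rec}) by $2^j$ and using $(1+\frac1{2n})^n\le2$ shows that $\epsilon_n\le C'n^5Nv$, where $C'$ is absolute. Put $c_*=1/(32C')$, and suppose that $Nv<c_*/n^5$. Then $\epsilon_n\le1/32$. By Claim~\ref{cl:ind} and Pinsker's inequality, every $s$-bit algorithm on $N$ slots satisfies
\begin{equation}\label{eq:final}
\E_\mu\TV(P_x,P_\circ)\le\frac1{16}+\sqrt{\epsilon_n/2}\le\frac3{16}.
\end{equation}

The law $Q_x^n$ has covariance $I+\mathsf T_{x,n}$. The actual measurements are obtained by adding an independent Gaussian process with spectrum $\bar S-I\succeq0$, whose law does not depend on $x$. Condition on this process. The given estimator then becomes an $s$-bit algorithm with input law $Q_x^n$, and (\ref{eq:final}) applies to it.

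Under $P_\circ$, the estimate is independent of $x\sim\mu$. It is therefore within $\delta$ of $x$ with probability at most $1/2$. By (\ref{eq:final}), the actual probability of success, averaged over $\mu$, is at most $11/16<3/4$. This contradicts $\delta$-accuracy. \hfill$\blacksquare$

\subsection{Calculations for the Applications}\label{app:ex}

\subsubsection{Proof of Proposition~\ref{prop:osc}}

Here $\Gamma_x(0)=1+\varepsilon/L$, and $\Gamma_x(\tau)=(\varepsilon/L)\beta^\tau\cos(x\tau)$ for $\tau\ge1$. Thus $1\le S_x\le1+2\varepsilon$, and we may take $\Lambda=2L$.

The uniform law $\mu$ on $[1,2]$ is $\delta$-spread, as is seen by pairing $x$ with $x+\frac12$. By orthogonality of the cosines on $[0,2\pi]$,
\[
\E_\mu|c_{b,\omega}(x)|^2\le\frac{\pi\varepsilon^2}{bL^2}\sum_\tau h_b(\tau)^2\le\frac{\pi\varepsilon^2}{L^2}.
\]
By (\ref{eq:pars}), the sum of all the variances is $O(\varepsilon^2/L)$. Hence $v_{N,s}(\mu)\le C/N_1$ for every $N$. If $N\le N_1$, then $\log_2(2N)\le3\lambda$, and (\ref{eq:weak}) holds when $\eta$ is small. Theorem~\ref{thm:lower} gives the lower bound.

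For the upper bound, let $|x-x'|>2\delta/3\ge2/L$. Since $2x$, $2x'$ and $x+x'$ lie in $[2,4]$,
\[
\sum_{\tau=1}^L(\cos x\tau-\cos x'\tau)^2\ge L-\frac1{2\sin(|x-x'|/2)}-O(1)\ge\frac L3 .
\]
Also $\beta^{2\tau}\ge1/16$ for $\tau\le L$. By (\ref{eq:pars}), the $O(L)$ indices of scale less than $2L$ carry a squared distance of at least $\varepsilon^2/(48L)$. So (\ref{eq:pair}) gives $\gamma(N,s,\delta/3)\ge1/(CN_1)$ for $N\ge L$, and Theorem~\ref{thm:upper} applies. \hfill$\blacksquare$

\subsubsection{Proof of Proposition~\ref{prop:delay}}

We have $I\preceq S_x\preceq3I$ and $\|S_x-S_{x'}\|_\infty=|x-x'|$. For $\tau\ge0$, the parameter appears only as one entry of $\Gamma_x(L)$. The law of the first $L$ measurements does not depend on $x$, so $N^*(s)>L$.

Let $\mu$ be uniform on $\{0,3\delta\}$. Only scales $b>L/2$ have nonzero variance. Each variance is therefore $O(\delta^2/L)$, and by (\ref{eq:pars}) their sum is $O(\delta^2)$. Condition (\ref{eq:weak}) holds on the support of $\mu$ when $N\le N_2$ and $\eta$ is small. Theorem~\ref{thm:lower} gives the lower bound.

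For $N\ge L$, apply (\ref{eq:pars}) and (\ref{eq:pair}) to the indices of scale less than $2L$. This gives $\gamma(N,s,\delta/3)\ge\delta^2\min\{1,s/L\}/C$, and Theorem~\ref{thm:upper} gives the upper bound. \hfill$\blacksquare$

\subsubsection{Proof of Proposition~\ref{prop:diff}}

We first note a fact about a real polynomial $P$ of degree at most $r$, sampled at the integers of an interval $[t,2t]$:
\begin{equation}\label{eq:poly}
\sum_{\tau=t}^{2t-1}|P(\tau+1)-P(\tau)|\le Cr^2t^{-1/2}\Big(\sum_{\tau=t}^{2t}P(\tau)^2\Big)^{1/2}.
\end{equation}
For $t\le8r^2$, this follows from the Cauchy--Schwarz inequality. For larger $t$, Markov's inequality $\max|P'|\le2r^2\max|P|/t$ shows that $|P|\ge\frac12\max|P|$ at $t/(8r^2)$ or more integers. The total variation of $P$ is at most $2r\max|P|$, and (\ref{eq:poly}) follows.

Let $\|x-x'\|>2\delta$ and $E=\|c(x)-c(x')\|$. By (\ref{eq:batch}), $E^2\ge1/(2N)$. Let $g(\tau)$, $\tau\ge1$, be an entry of $\Gamma_x(\tau)-\Gamma_{x'}(\tau)$. It extends to an analytic function bounded by $2\Lambda$ in the right half-plane. On $[t,2t]$, its Taylor polynomial of degree $r$ about $3t/2$ therefore has error $O(\Lambda3^{-r})$. We choose $r=O(\ell)$ so that this error is at most $E/N^2$.

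Let $t\le b$ be a power of two. The function $h_b$ is linear on $[t,2t]$, and the Euclidean norm of $h_bg$ on that interval is $O(tE/b)$. For $t<b$ this follows from (\ref{eq:pars}) and $h_b\le2t/b$. For $t=b$ it follows from Parseval's identity at scale $b$. Applying (\ref{eq:poly}) and summing over $t$ shows that the sequence $h_bg$ has total variation $O(\ell^2E/\sqrt b)$. Summation by parts now gives, for $0<|\omega|\le\pi$,
\[
\|c_{b,\omega}(x)-c_{b,\omega}(x')\|\le\frac{C\ell^2E}{b|\omega|}.
\]
Hence the indices with $b|\omega|>K$ carry a squared distance $O(\ell^5E^2/K)$ in total. For a suitable $K=O(\ell^5)$ this is at most $E^2/2$. The remaining $O(\ell^6)$ indices do not depend on the pair $(x,x')$. By (\ref{eq:pair}), $\gamma(N,s,\delta)\ge1/(16N)$ for some $s=O(\ell^6)$. Theorem~\ref{thm:upper}, with $16N$ in place of $N$, completes the proof. \hfill$\blacksquare$

\end{document}
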